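# A Truthful-in-Expectation Protocol with Logarithmic Regret for Reposting Service in Online Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reposting service matches requesters, who want more visibility, with suppliers, who repost for a reward. The platform must learn click-through rates (CTRs) while eliciting private valuations and costs. Gu et al. obtained regret $\tilde O(T^{2/3})$ for this problem over $T$ rounds, and $O(\log T)$ when valuations and costs are public. We show that the logarithmic rate is attainable when they are private. We assume one-time reports, stationary CTRs, independent clicks across requesters and a known horizon, and we allow rare but large rebates. Our randomized protocol is exactly truthful in expectation, and a truthful user never has negative utility. Its regret is $O(\log T)$ on every fixed instance and $O(\sqrt{T\log T})$ in the worst case on a fixed network. If every optimal assignment serves all requesters, the regret is bounded independently of $T$. Two lower bounds complement these guarantees. One of them shows that truthfulness can force logarithmic regret where a non-strategic learner has none.

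**Additional Key Words and Phrases:** social visibility, mechanism design, combinatorial bandits, matching

## 1 Introduction

Content on an online social network reaches new viewers when it is reposted. A reposting service turns this into a market. Requesters value the additional clicks, suppliers bear a cost for delivering them, and the platform chooses who reposts for whom. A good assignment depends on valuations and costs, which users may misreport, and on CTRs, which must be learned by trying assignments.

Gu, Zheng, Liu, Xie and Lui [10] modeled this service. With public valuations and costs, they obtained regret $O(\log T)$. For the private, or *platform-centric*, setting, their Theorem 5 bounds the regret of an explore-then-commit protocol by $O(T^{2/3}\log^{1/3}T)$ after tuning. They attribute the difference to a lower bound of Babaioff, Sharma and Slivkins [3]. That bound, however, concerns deterministic mechanisms that are truthful for every click realization. For a single advertising slot, Babaioff, Kleinberg and Slivkins [2] recovered the usual bandit rates with randomized mechanisms that are truthful in expectation.

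The method of [2] needs a *monotone* learning rule, under which a more eager report never yields fewer expected clicks. Such a rule is harder to find in a reposting service. A supplier's report changes which requester it serves, so its clicks depend on a comparison between different unknown CTRs. The report also changes which CTRs are learned. To our knowledge, no exactly truthful protocol with logarithmic regret was known for such two-sided matchings.

Under the assumptions of Section 2, our contributions are as follows.

- We design a protocol that is truthful in expectation for both sides of the market and for every CTR vector. It is individually rational on every realization (Theorem 1).
- We prove $O(\log T)$ regret on every instance. Only requesters omitted by some optimal assignment contribute to the coefficient, so the regret is bounded if there are none. On a fixed network, the worst-case regret is $O(\sqrt{T\log T})$ (Theorem 2).
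- We prove lower bounds for protocols whose regret is subpolynomial on every instance. Our coefficient is tight up to a constant on a family of instances (Theorem 3). Truthfulness alone can raise the regret from zero to $\Omega(\log T)$ (Theorem 4).

Section 2 gives the model. Section 3 builds a reference protocol with free access to click samples, and Section 4 implements it online. Section 5 gives the lower bounds, Section 6 reviews related work, and Section 7 concludes. All proofs are in the supplement after the references.

## 2 Model and Problem Formulation

We recall the model of [10], state the design goals, and discuss the assumptions.

### 2.1 The Model of Reposting Service

There are disjoint sets $\mathcal R$ of requesters and $\mathcal S$ of suppliers. A repost by $s$ shows the content of $r$ to a known number $S_{(r,s)}$ of new viewers. Let $E$ be the set of pairs $e=(r,s)$ with $S_e\ge1$. We call these pairs edges and discard users on no edge. Write
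$$d=|E|,\qquad k=|\mathcal S|,\qquad m=\min\{|\mathcal R|,|\mathcal S|\},\qquad S_{\max}=\max_e S_e,$$
so that $m\le k\le d$.

Requester $r$ has an unknown CTR $\theta_r\in[0,1]$ and a private valuation $v_r\in[0,1]$ per click. Supplier $s$ has a private cost $c_s\in[0,1]$ per click.

In round $t$, the platform selects an assignment, which is a matching $M_t\subseteq E$. For each $(r,s)\in M_t$, it observes the fraction of the new viewers who click. Given the past and $M_t$, these fractions are independent and have means $\theta_r$.

The normalized weight of $e=(r,s)$ is
$$w_e=\frac{S_e}{S_{\max}}\,\theta_r(v_r-c_s)\in[-1,1].$$
For any weight vector $u$, let $u(M)=\sum_{e\in M}u_e$ and $\Phi(u)=\max_M u(M)$. Let $\Phi_{-r}(u)$ be the maximum over matchings that avoid $r$, and $\Phi_{-e}(u)$ the maximum over matchings that avoid both ends of $e$. The expected welfare increase of $M$ is $S_{\max}w(M)$, and the regret is
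$$R_T=S_{\max}\sum_{t=1}^T\big(\Phi(w)-w(M_t)\big).$$

**Definition 1 (Gaps).** The gap of an edge and the gap of a requester are
$$\Delta_e=\Phi(w)-\Phi_{-e}(w)-w_e,\qquad \Delta_r=\min_{e\ni r}\Delta_e .$$
Let $\Delta_{\min}$ be the minimum of $1$ and all positive values of $\Phi(w)-w(M)$. Let $\mathcal R_0$ be the set of requesters omitted by at least one optimal assignment, and let
$$E_0=\{(r,s)\in E: r\in\mathcal R_0,\ \Delta_{(r,s)}>0\}.$$

Thus $\Delta_e$ is the loss from forcing $e$ into the assignment. Doing so displaces at most two edges, so $0\le\Delta_e\le3$.

### 2.2 Problem Formulation

Before the first round, each user $i$ reports a valuation or cost $b_i\in[0,1]$. Requester $r$ is charged $p_r$ per click and gains $v_r-p_r$. Supplier $s$ receives $q_s$ per click and gains $q_s-c_s$. A user's utility is the total gain over all rounds.

**Definition 2 (DSIC).** A protocol is *dominant strategy incentive compatible* if, for every $\boldsymbol\theta$ and all reports of the others, the truthful report maximizes each user's expected utility. The expectation is over the clicks and the protocol's randomness.

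**Definition 3 (Individual Rationality).** A protocol is *individually rational* if a truthful user has nonnegative utility on every realization, whatever the others report.

Definition 3 implies the ex-interim individual rationality required in [10]. Our goal is to satisfy both definitions with small $\mathbb E[R_T]$ under truthful reports.

To treat the two sides alike, define the *eagerness* $z_r=b_r$ of a requester and $z_s=1-b_s$ of a supplier. When we analyze an assignment rule with input $z$, the weights and gaps are computed with $z_r+z_s-1$ in place of $v_r-c_s$.

### 2.3 Discussion on Model Assumptions

Viewers of the same repost may be arbitrarily correlated. Users are risk neutral and report once. As in [10], budget balance is not required.

We allow randomization and rebates, as in [2]. With probability at least $1-1/T$, all our per-click prices lie in $[0,1]$. Otherwise a user may receive a rebate of up to $(|\mathcal R|+|\mathcal S|)T$ per click. This goes beyond the price range $[0,1]$ in the formulation of [10], and our proof of truthfulness depends on it.

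## 3 Assignment with Free Access to Samples

Whenever $r$ is assigned, the platform records a random bit whose mean is the observed click fraction. Given the past, the bits of one round are independent Bernoulli variables with means $\theta_r$. We may therefore regard the $i$th bit of $r$ as entry $X_{r,i}$ of a table of independent Bernoulli($\theta_r$) variables drawn in advance. As a warm-up, this section assumes that the whole table is visible.

### 3.1 Report-independent Noise

Multiplying an estimated CTR by $b_r-b_s$ gives a weight whose error depends on the reports. We remove this dependence by making the error nearly Gaussian and then adding noise to reach a fixed variance.

**Lemma 1.** *Let $0<\sigma\le1$, with $256/\sigma^2$ an integer. There is a randomized map from $256/\sigma^2$ bits to $\mathbb R$ with the following property. For every $\theta\in[0,1]$, its output on independent Bernoulli($\theta$) bits is within total variation distance $\exp(-1/\sigma^2)$ of $\mathcal N(\theta,\sigma^2)$.*

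Time is divided into epochs $j=1,2,\dots$. For integers $\ell\ge0$, set
$$\gamma_\ell=2^{-\ell},\qquad \Lambda_j=40(j+\lceil\ln d\rceil+4),\qquad \epsilon_j=\frac{\gamma_j}{8m},$$
$$N_{j,\ell}=2^{11}\Lambda_j4^\ell,\qquad D_j=2^{13}m^2\Lambda_j4^j .$$
In epoch $j$, round each $z_i$ down to a multiple $z_i^j$ of $\epsilon_j$. For $e=(r,s)$, put $a_e=(S_e/S_{\max})(z_r^j+z_s^j-1)\in[-1,1]$.

To estimate the weight of $e$ with *tolerance* $\alpha$, let $\sigma=\alpha/\sqrt{8\Lambda_j}$. Apply Lemma 1 to bits of $r$ to obtain $\tilde\theta$, draw an independent standard normal $Z$, and output
$$a_e\tilde\theta+\sigma\sqrt{1-a_e^2}\,Z. \tag{1}$$
The law of (1) is within total variation distance $\exp(-\Lambda_j)$ of $\mathcal N(a_e\theta_r,\sigma^2)$.

Number the suppliers $1,\dots,k$, and split the start of each table row into segments $0,1,\dots,k$ of length $D_j$. Edge $e=(r,s)$ has two kinds of estimates in epoch $j$.

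- The *fine estimate* $u_e$ has tolerance $\gamma_j/(2m)$ and uses segment $s$ of row $r$.
- For $0\le\ell\le j$, the *coarse estimate* $u_{e,\ell}$ has tolerance $\gamma_\ell$ and uses the first $N_{j,\ell}$ bits of segment $0$ of row $r$.

Each estimate has its own internal randomness, drawn in advance. Let $\mathcal G_j$ be the event that every estimate of epoch $j$ is within its tolerance of the corresponding $w_e$.

Rounding shifts a mean by at most $2\epsilon_j\le\alpha/2$. The Gaussian error exceeds $\alpha/2$ in absolute value with probability at most $2\exp(-\Lambda_j)$. Hence
$$\Pr[\mathcal G_j^c]\le 3d(j+2)\exp(-\Lambda_j). \tag{2}$$

### 3.2 Offline Reference Protocol

**Protocol design.** Let $\mathcal L_j=\{0,\dots,j\}$ if $j$ is a power of two (including $j=1$), and $\mathcal L_j=\{j\}$ otherwise. Epoch $j$ has one *block* for each $(e,\ell)\in E\times\mathcal L_j$. Define
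$$h_{j,\ell}=2^{16}\Lambda_j4^\ell\ \ (\ell<j),\qquad h_{j,j}=8(k+1)D_j,\qquad B_{j,\ell}=(1+2^{j-\ell})h_{j,\ell}.$$
Block $(e,\ell)$ has $B_{j,\ell}$ rounds. Since $\sum_{\ell<j}B_{j,\ell}\le2^{17}\Lambda_j4^j\le h_{j,j}$, the epoch length $L_j$ satisfies
$$2dh_{j,j}\le L_j\le3dh_{j,j}. \tag{3}$$

> **Protocol 1: `ReferencePlan`$(j,z)$.**
>
> For each block $(e,\ell)$, write $e=(r,s)$, $B=B_{j,\ell}$ and $h=h_{j,\ell}$. Select the highest-scoring plan of the following two kinds, breaking ties in a fixed lexicographic order.
>
> 1. **Stay.** Play a matching $M$ for $B$ rounds. The score is $B\,u(M)$.
> 2. **Probe.** Play a matching $M'$ that avoids $r$ for $B-h$ rounds. Play $M''\cup\{e\}$ for $h$ rounds, where $M''$ avoids $r$ and $s$. The score is
> $$(B-h)\,u(M')+h\,\big(u(M'')+u_{e,\ell}+12\gamma_\ell\big).$$

The bonus $12\gamma_\ell$ encourages exploration of edges with small gaps. The $B-h$ rounds without $r$ cost nothing if some optimal assignment omits $r$. Otherwise their cost eventually outweighs the bonus, and $r$ is no longer probed.

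**Protocol analysis.** The first lemma describes the selected plans, and the second shows that they are nearly monotone.

**Lemma 2.** *On $\mathcal G_j$, the reference plan of block $(e,\ell)$, with $e=(r,s)$, has the following properties.*

*(a) If it stays, then $w(M)\ge\Phi(w)-\gamma_j$.*

*(b) If it probes, then $\Delta_e\le14\gamma_\ell$, $w(M')\ge\Phi(w)-15\gamma_j$ and $w(M''\cup\{e\})\ge\Phi(w)-\Delta_e-\gamma_j$.*

*(c) Every requester $r'$ covered by $M$, $M'$ or $M''$ has $\Delta_{r'}\le15\gamma_j$.*

*(d) If $\Delta_e<10\gamma_\ell$, then $r$ is assigned in at least $h_{j,\ell}$ rounds.*

For a vector $x$ of edge counts, let $Y_i(x)=\sum_{e=(r,s)\ni i}S_e\theta_rx_e$ be the resulting expected number of clicks of user $i$.

**Lemma 3.** *For each $j$ and $\boldsymbol\theta$, there is a function $\bar x(z)\in\mathbb R^E$ such that $Y_i(\bar x(z))$ is nondecreasing in $z_i$ for every $i$. The expected number of rounds in which Protocol 1 uses $e$ differs from $\bar x_e(z)$ by at most $(d+1)L_j\exp(-\Lambda_j)$.*

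## 4 Platform-centric Welfare Increase Maximization

The platform now sees only the bits it has collected. We first construct an exactly monotone assignment rule and then add charges and rewards.

### 4.1 Monotone Online Protocol

**Protocol design.** Each epoch begins with a test of whether the missing estimates could matter. If they could, the epoch samples every edge. The same happens with a small probability regardless of the test. These sampling epochs are strictly monotone in the rounded reports, which offsets the approximation errors.

> **Protocol 2: `MonotoneAssign`$(z)$.**
>
> For $j=1,2,\dots$, until $T$ rounds have been played:
>
> 1. Let $n_r$ be the number of bits recorded for $r$. Let $F=\{r:n_r\ge(k+1)D_j\}$. Let $\lambda_r$ be the largest $\ell\in\{0,\dots,j\}$ with $n_r\ge N_{j,\ell}$, if one exists.
> 2. For each $e=(r,s)$, compute $u_e$ if $r\in F$, and compute $u_{e,\ell}$ for $\ell\le\lambda_r$.
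> 3. **Test.** The test fails if some $\lambda_r$ does not exist. Otherwise put $\bar u_e=u_e$ for $r\in F$, and $\bar u_e=u_{e,\lambda_r}+18\gamma_{\lambda_r}$ for $r\notin F$. The test passes if and only if some matching attaining $\Phi(\bar u)$ covers only requesters in $F$.
> 4. Toss an independent coin that shows heads with probability $L_j^{-2}$.
> 5. On heads, or if the test fails, plan a **sweep**. For each $e=(r,s)$, plan $h_{j,j}$ rounds of $\{e\}$, and one more with probability $(z_r^j+z_s^j)/2$. Leave the remaining rounds empty.
> 6. Otherwise, in each block select the best plan whose score involves only computed estimates, breaking ties as in Protocol 1.
> 7. Play the $L_j$ planned rounds in uniformly random order.

**Protocol analysis.** With high probability, the missing samples do not affect the plan.

**Lemma 4.** *Let $j\ge2$, let $j_0$ be the largest power of two smaller than $j$, and let $\mathcal H_j=\mathcal G_{j_0}\cap\dots\cap\mathcal G_j$. On $\mathcal H_j$, the test of epoch $j$ passes, and the rule in Step 6 gives the reference plan in every block. Moreover,*
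$$\Pr[\mathcal H_j^c]+(d+1)\exp(-\Lambda_j)\le L_j^{-4}. \tag{4}$$

**Lemma 5.** *Under Protocol 2, for every $\boldsymbol\theta$, $T$ and $z_{-i}$, the expected total number of clicks of user $i$ is nondecreasing in $z_i$.*

### 4.2 Truthful Online Protocol

**Protocol design.** We use a simple version of the resampling idea of [2]. Let $\mu=1/((|\mathcal R|+|\mathcal S|)T)$.

> **Protocol 3: `TruthfulAssign`.**
>
> 1. Collect the reports and form $z$.
> 2. Treat each user $i$ independently. With probability $1-\mu$, set $\hat z_i=z_i$ and $\pi_i=z_i$. Otherwise draw $\hat z_i$ uniformly from $[0,1]$ and set $\pi_i=-\frac{1-\mu}{\mu}\,\mathbb I\{\hat z_i\le z_i\}$.
> 3. Run `MonotoneAssign`$(\hat z)$. Charge $p_r=\pi_r$ and reward $q_s=1-\pi_s$ per click.

**Protocol analysis.** The next two theorems are our main results. Both hold in the model of Section 2.

**Theorem 1.** *Protocol 3 is DSIC and individually rational.*

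*Remark.* The incentive guarantee has no additive error. It needs no assumption on the gaps, and it holds for all valuations and costs in $[0,1]$ despite the rounding.

**Theorem 2.** *There is an absolute constant $C$ such that, for every instance and every $T\ge1$, Protocol 3 under truthful reports satisfies both*
$$\mathbb E[R_T]\le CS_{\max}\left(\sum_{e\in E_0}\frac{\ln T}{\Delta_e}+\frac{dkm^3}{\Delta_{\min}}\ln^2\frac{2d}{\Delta_{\min}}\right) \tag{5}$$
*and*
$$\mathbb E[R_T]\le CS_{\max}\left(m\sqrt{dkT\ln(2dT)}+dkm^3\ln(2d)\right). \tag{6}$$
*In particular, if every optimal assignment serves all requesters, then $\sup_T\mathbb E[R_T]<\infty$.*

*Remark.* Bound (5) gives the platform-centric setting the order in $T$ that [10] obtained with public valuations and costs. Bound (6) lowers the worst-case exponent from $2/3$ to $1/2$. Its dependence on the network size is worse than in [10], and $C$ is large, so the improvement concerns long horizons.

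The protocol does not know the gaps. It has $O(\log T)$ epochs, each requiring $O(d)$ maximum weight matchings. We assume exact real arithmetic for the sampling in Lemma 1.

## 5 Evaluating the Tightness of the Regret Bound

In this section, the viewers of a repost either all click or all refrain. This is a special case of our model. Call a protocol *consistent* on a network if, under truthful reports, $\mathbb E[R_T]=o(T^\beta)$ for all $(\boldsymbol\theta,\boldsymbol v,\boldsymbol c)$ and all $\beta>0$. Protocol 3 is consistent.

Write $\mathrm{kl}$ for the Bernoulli relative entropy. For $r\in\mathcal R_0$, define
$$\theta_r^\dagger=\theta_r+\min_{e=(r,s):\,v_r>c_s}\frac{S_{\max}\Delta_e}{S_e(v_r-c_s)},$$
with $\min\emptyset=\infty$. If the CTR of $r$ is raised above $\theta_r^\dagger$, every optimal assignment serves $r$.

**Theorem 3.** *Suppose all CTRs lie in $(0,1)$ and the optimal assignment is unique. Every consistent protocol, truthful or not, satisfies*
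$$\liminf_{T\to\infty}\frac{\mathbb E[R_T]}{\ln T}\ge S_{\max}\sum_{r\in\mathcal R_0:\ \theta_r^\dagger<1}\frac{\Delta_r}{\mathrm{kl}(\theta_r,\theta_r^\dagger)}.$$

*Remark.* Fix $\kappa\in(0,1/2]$. Suppose each $r\in\mathcal R_0$ has $\theta_r^\dagger\in[\kappa,1-\kappa]$ and $S_e(v_r-c_s)\ge\kappa S_{\max}$ on all its edges. Then $\theta_r^\dagger-\theta_r\le\Delta_r/\kappa$. Since $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, the lower bound is at least $(\kappa^3/2)S_{\max}\sum_{r\in\mathcal R_0}1/\Delta_r$.

On such instances, the coefficient of $\ln T$ in (5) is optimal up to $O(\kappa^{-3})$ times the largest degree in $\mathcal R_0$. For fixed $\kappa$ and bounded degree, it is optimal up to a constant.

**Theorem 4.** *Consider two requesters and one supplier, with $S_e=1$ on both edges, $\boldsymbol v=(1,1/2)$ and cost $3/4$. Always serving requester 1 has zero regret for every $\boldsymbol\theta$. Yet at $\boldsymbol\theta=(1/4,1/8)$, every consistent DSIC protocol satisfies*
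$$\liminf_{T\to\infty}\frac{\mathbb E[R_T]}{\ln T}\ge\frac1{32\,\mathrm{kl}(1/8,1/2)}.$$

*Remark.* Requester 2 cannot add welfare at any CTR. Theorem 4 shows that such requesters still cannot, in general, be dropped from the sum in (5).

## 6 Related Work

### 6.1 Application Aspect

**Reposting and assignment mechanisms.** Our model is due to Gu et al. [10]. Gatti et al. [9] study truthful learning in multi-slot auctions. Padmanabhan et al. [17] obtain logarithmic bounds in such auctions for a relaxed regret that ignores losses below a given resolution. For procurement, Chen, Feng and Zhao [4] obtain $\tilde O(T^{2/3})$ regret with exact truthfulness, and $\tilde O(\sqrt T)$ with approximate truthfulness under a margin condition.

### 6.2 Methodology Aspect

**Online mechanism design.** The $T^{2/3}$ barrier for deterministic mechanisms comes from [3, 5]. The closest positive result is [2], which treats one slot and reduces truthfulness to monotonicity through Myerson's payment formula [15]. Our payments follow that reduction. The new part is the monotone rule for two-sided matchings and its regret analysis. Hu and Simchi-Levi [11] recently obtained a monotone rule with square-root regret for one slot and adversarial clicks, and they list multi-slot and procurement markets as further directions.

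Mixing an almost truthful mechanism with a strictly truthful one appears in Nissim, Smorodinsky and Tennenholtz [16]. Dughmi et al. [6] simulate an ideal allocation from samples in order to preserve incentives.

**Bandit learning.** Our plans borrow from perturbed-leader methods [12] and phased elimination [1]. Bounded regret for structured bandits without incentives is studied by Lattimore and Munos [14]. Theorem 3 applies the argument of Lai and Robbins [13] in the form given in [8]. For combinatorial bandits without incentives, see [7].

**Sampling and matching.** Lemma 1 follows the approach of Lou, Bresler and Pananjady [18], who construct a signed kernel between statistical models and discard its negative part. Their later work [19] uses Hermite polynomials for a Gaussian source. Lemma 6 below is a form of the classical substitutes property of assignments [20].

## 7 Conclusion and Future Work

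With randomization and rebates, a reposting service can be exactly truthful in expectation and still have logarithmic regret. The regret is bounded when every optimal assignment serves all requesters. We do not determine the best coefficient of $\log T$ for truthful protocols, and Theorem 4 shows that it can exceed the non-strategic one. It also remains open whether the sum over suppliers in (5) can be replaced by its largest term for each requester.

## References

[1] P. Auer and R. Ortner. 2010. UCB revisited. *Periodica Mathematica Hungarica* 61.

[2] M. Babaioff, R. Kleinberg, and A. Slivkins. 2015. Truthful mechanisms with implicit payment computation. *J. ACM* 62(2).

[3] M. Babaioff, Y. Sharma, and A. Slivkins. 2014. Characterizing truthful multi-armed bandit mechanisms. *SIAM J. Comput.* 43(1).

[4] Y. Chen, S. Feng, and S. Zhao. 2026. Contextual procurement auctions with bandit learning. arXiv:2607.05813.

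[5] N. Devanur and S. Kakade. 2009. The price of truthfulness for pay-per-click auctions. In *ACM EC*.

[6] S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. 2017. Bernoulli factories and black-box reductions in mechanism design. In *STOC*.

[7] Y. Gai, B. Krishnamachari, and R. Jain. 2012. Combinatorial network optimization with unknown variables. *IEEE/ACM Trans. Netw.* 20(5).

[8] A. Garivier, P. Ménard, and G. Stoltz. 2019. Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.* 44(2).

[9] N. Gatti, A. Lazaric, M. Rocco, and F. Trovò. 2015. Truthful learning mechanisms for multi-slot sponsored search auctions with externalities. *Artificial Intelligence* 227.

[10] H. Gu, S. Zheng, X. Liu, H. Xie, and J. C. S. Lui. 2025. Online incentive protocol design for reposting service in online social networks. *ACM Trans. Web* 19(2), Article 20.

[11] H. Hu and D. Simchi-Levi. 2026. Optimal ex-post monotone allocation in adversarial multi-armed bandits. arXiv:2612.32604.

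[12] A. Kalai and S. Vempala. 2005. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.* 71(3).

[13] T. L. Lai and H. Robbins. 1985. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6(1).

[14] T. Lattimore and R. Munos. 2014. Bounded regret for finite-armed structured bandits. In *NIPS*.

[15] R. Myerson. 1981. Optimal auction design. *Math. Oper. Res.* 6(1).

[16] K. Nissim, R. Smorodinsky, and M. Tennenholtz. 2012. Approximately optimal mechanism design via differential privacy. In *ITCS*.

[17] D. Padmanabhan, S. Bhat, K. J. Prabuchandran, S. Shevade, and Y. Narahari. 2017. A dominant strategy truthful, deterministic multi-armed bandit mechanism with logarithmic regret. arXiv:1703.00632.

[18] M. Lou, G. Bresler, and A. Pananjady. 2024. Computationally efficient reductions between some statistical models. arXiv:2402.07717.

[19] M. Lou, G. Bresler, and A. Pananjady. 2025. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.

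[20] L. Shapley. 1962. Complements and substitutes in the optimal assignment problem. *Naval Res. Logist. Quart.* 9(1).

## Supplement: Technical Proofs

### A.1 Proof of Lemma 1

Put $\nu=64/\sigma^2$ and $\rho=\nu\sigma=8\sqrt\nu$, so there are $4\nu$ bits. Let $\varphi$ be the standard normal density, and let $H_n$ be the Hermite polynomials defined by $\sum_nH_n(x)t^n/n!=\exp(xt-t^2/2)$. Define
$$f_n(y)=\varphi(y)\rho^{-n}H_n(\rho+y)=\varphi(y)\sum_{i=0}^n\binom ni\rho^{-i}H_i(y).$$

The map draws $P\sim\mathrm{Poisson}(\nu)$ and outputs $0$ if $P>4\nu$. Otherwise it counts the number $n$ of ones among the first $P$ bits. It outputs $\sigma V$, where $V$ has density proportional to the positive part $f_n^+$.

Consider first a variant that has infinitely many bits and outputs $0$ only when $n>4\nu$. In this variant, $n$ has the Poisson probabilities $p_n=\exp(-\nu\theta)(\nu\theta)^n/n!$. The generating function with $t=\nu\theta/\rho=\theta/\sigma$ gives
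$$\sum_np_nf_n(y)=\varphi(y-\theta/\sigma). \tag{7}$$
The orthogonality relations $\int H_iH_{i'}\varphi=i!\,\mathbb I\{i=i'\}$ give
$$\int f_n=1,\qquad \int \frac{f_n^2}{\varphi}=\sum_i\binom ni^2\frac{i!}{\rho^{2i}}\le\exp(n^2/\rho^2),$$
$$\|f_n\|_1\le\sum_i\binom ni\frac{\sqrt{i!}}{\rho^{i}}\le\Big(1+\frac{\sqrt n}{\rho}\Big)^n.$$

*Counts $n\le4\nu$.* For $x\ge2\sqrt n$, the recurrence $H_{i+1}=xH_i-iH_{i-1}$ shows by induction that $H_{i+1}(x)\ge\sqrt n\,H_i(x)>0$ for $i<n$. Hence $f_n(y)\ge0$ for $y\ge-4\sqrt\nu$. By Cauchy–Schwarz and the Gaussian tail bound,
$$\int f_n^-\le\big(\exp(-8\nu)\exp(\nu/4)\big)^{1/2}\le\exp(-\nu).$$
The normalized positive part is therefore within $2\exp(-\nu)$ of $f_n$ in $L^1$.

*Counts $n=x\nu$ with $x>4$.* Here $p_n$ increases with $\theta$, so $p_n\le\exp(-\nu)(\mathrm e/x)^n$. Thus
$$p_n\le p_n\|f_n\|_1\le\exp(-\nu)\Big[\frac{\mathrm e}{x}\Big(1+\frac{\sqrt x}{8}\Big)\Big]^n\le\exp(-\nu)\,0.85^n .$$
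Both tail sums are at most $7\exp(-\nu)$.

By (7), the variant is within total variation distance $\frac12(2+7+7)\exp(-\nu)$ of $\mathcal N(\theta,\sigma^2)$. The actual map differs from the variant only if $P>4\nu$. This has probability at most $7\exp(-\nu)$, by the tail bound with $\theta=1$. The total is $15\exp(-\nu)\le\exp(-1/\sigma^2)$. ∎

### A.2 An Exchange Lemma

**Lemma 6.** *(a) For matchings $M$ and $M^\circ$, there are matchings $M_1,\dots,M_g$ such that, for every $u$,*
$$u(M)-u(M^\circ)=\sum_i\big(u(M_i)-u(M^\circ)\big).$$
*Each $M_i$ covers at most one requester not covered by $M^\circ$. Each requester covered by $M$ but not by $M^\circ$ is covered by exactly one $M_i$.*

*(b) Let $e=(r,s)$. A requester covered by a matching attaining $\Phi_{-e}(u)$ is also covered by some matching attaining $\Phi_{-r}(u)$.*

*Proof.* A requester covered by $M$ but not by $M^\circ$ is an end of an alternating path in $M\triangle M^\circ$. Walking from that end, we enter every supplier by an edge of $M$ and every later requester by an edge of $M^\circ$. So the path contains no second such requester. Taking $M_i=M^\circ\triangle Q_i$, over the components $Q_i$ of $M\triangle M^\circ$, proves (a).

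For (b), let $M$ attain $\Phi_{-e}(u)$ and cover $r'$. Let $M^\circ$ attain $\Phi_{-r}(u)$, and suppose it does not cover $r'$. The path $Q$ from $r'$ avoids $r$. It also avoids $s$, since all its suppliers are covered by $M$.

Hence $M\triangle Q$ avoids $r$ and $s$, and $M^\circ\triangle Q$ avoids $r$. Their weights sum to $u(M)+u(M^\circ)$, so both are optimal for their respective problems. The second covers $r'$. ∎

### A.3 Proof of Lemma 2

On $\mathcal G_j$, every matching satisfies
$$|u(M)-w(M)|\le\gamma_j/2. \tag{8}$$
Put $\tilde\Delta=\Phi(u)-\Phi_{-e}(u)-u_{e,\ell}$. Then $|\tilde\Delta-\Delta_e|\le\gamma_j+\gamma_\ell\le2\gamma_\ell$.

A selected $M$, $M'$ or $M''$ attains $\Phi(u)$, $\Phi_{-r}(u)$ or $\Phi_{-e}(u)$, respectively. Together with (8), this gives (a) and the last inequality of (b).

The best probe score minus the best stay score, divided by $h$, equals
$$12\gamma_\ell-\tilde\Delta-2^{j-\ell}\big(\Phi(u)-\Phi_{-r}(u)\big). \tag{9}$$
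If the plan probes, (9) is nonnegative. Then $\tilde\Delta\le12\gamma_\ell$, so $\Delta_e\le14\gamma_\ell$. Since $\tilde\Delta\ge-2\gamma_\ell$, we also get $\Phi(u)-\Phi_{-r}(u)\le14\gamma_j$. By (8), every matching attaining $\Phi_{-r}(u)$ then has $w$-weight at least $\Phi(w)-15\gamma_j$. This proves (b).

Part (c) follows from (a) for $M$, from the preceding bound for $M'$, and from that bound with Lemma 6(b) for $M''$.

For (d), the claim can fail only if the plan stays with a matching that avoids $r$. Then $\Phi(u)=\Phi_{-r}(u)$ and $\tilde\Delta<12\gamma_\ell$. So (9) is positive, a contradiction. ∎

### A.4 Proof of Lemma 3

A block $(e,\ell)$ uses the $d$ fine estimates and $u_{e,\ell}$. These come from disjoint table entries and are independent. Their joint law is therefore within total variation distance $(d+1)\exp(-\Lambda_j)$ of the corresponding product of Gaussians.

Define $\bar x(z)$ by using exact Gaussians in each block and summing the expected edge counts. A count in a block lies in $[0,B_{j,\ell}]$, which gives the error bound.

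The centered Gaussian errors have a law that does not depend on $z$. Fix their values. A plan with edge counts $x$ then has score $\sum_{(r,s)}a_{(r,s)}\theta_rx_{(r,s)}$ plus a term that depends on the plan but not on $z$.

Suppose $z_i^j$ increases by $\delta>0$, and the selected counts change from $x$ to $x'$. Adding the two optimality inequalities gives
$$\frac{\delta}{S_{\max}}\big(Y_i(x')-Y_i(x)\big)\ge0 .$$
If $z_i^j$ is unchanged, so is the plan. Taking expectations and summing over blocks proves monotonicity. ∎

### A.5 Proof of Lemma 4

*Step 1: In any epoch $j$, if $\mathcal G_j$ holds and the test passes, Step 6 gives the reference plan.*

Let $M$ cover some $r\notin F$. Then $\bar u(M)\ge w(M)-\gamma_j/2+17\gamma_{\lambda_r}$. Since the test passes, (8) gives $\bar u(M)\le\Phi(w)+\gamma_j/2$. Therefore
$$\Delta_r\ge16\gamma_{\lambda_r}\ge16\gamma_j\qquad(r\notin F). \tag{10}$$
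By Lemma 2(c), the matchings $M$, $M'$ and $M''$ of a reference plan cover only requesters in $F$.

Suppose the reference plan of block $((r,s),\ell)$ probes. If $r\in F$, then $\lambda_r=j\ge\ell$. Otherwise (10) and Lemma 2(b) give $16\gamma_{\lambda_r}\le14\gamma_\ell$, so again $\ell\le\lambda_r$. The score of the reference plan thus involves only computed estimates. Being the first choice among all plans, it is also the first choice in Step 6.

*Step 2: On $\mathcal H_j$, earlier epochs have supplied enough bits.*

Let $0\le\ell\le j-1$ and $j'=\max\{j_0,\ell\}$. Then $\ell\in\mathcal L_{j'}$ and $j/2\le j'<j$, so $\Lambda_{j'}\ge\Lambda_j/2$.

By Step 1, epoch $j'$ was a sweep or followed the reference plan. In either case, each $r$ with $\Delta_r<10\gamma_\ell$ was assigned at least $h_{j',\ell}$ times, using Lemma 2(d) in the second case.

Now $h_{j',\ell}\ge2^{15}\Lambda_j4^\ell=N_{j,\ell+2}$ and $h_{j-1,j-1}\ge(k+1)D_j$. At the start of epoch $j$, we therefore have
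$$\Delta_r<10\gamma_\ell\ \Rightarrow\ n_r\ge N_{j,\ell+2},\qquad\qquad \Delta_r<10\gamma_{j-1}\ \Rightarrow\ r\in F. \tag{11}$$

*Step 3: On $\mathcal H_j$, the test passes.*

Since $\Delta_r\le3$, taking $\ell=0$ in (11) shows that every $\lambda_r$ exists and is at least $2$. Moreover,
$$\Delta_r\ge20\gamma_{\lambda_r}\qquad(r\notin F). \tag{12}$$
For $\lambda_r=j$, this is the second implication in (11). For $\lambda_r<j$, we have $n_r<N_{j,\lambda_r+1}$, and the first implication applies with $\ell=\lambda_r-1$.

Let $M^\circ$ maximize $u$ among matchings covering only requesters in $F$. The requesters of a $w$-optimal matching have gap zero and so lie in $F$. Hence $\bar u(M^\circ)\ge\Phi(w)-\gamma_j/2$.

If the test failed, Lemma 6(a) would give a matching $M$ with $\bar u(M)>\bar u(M^\circ)$ that covers at most one requester outside $F$. By the choice of $M^\circ$, it covers exactly one, say $r$. But (12) gives
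$$\bar u(M)\le\Phi(w)-\Delta_r+\gamma_j/2+19\gamma_{\lambda_r}\le\Phi(w)-\gamma_j/2,$$
a contradiction.

*Step 4: The probability bound.*

By (2), the left side of (4) is at most
$$3dj(j+2)\exp(-\Lambda_j/2)+(d+1)\exp(-\Lambda_j)\le7dj^2\exp(-\Lambda_j/2).$$
By (3) and $m\le k\le d$, we have $L_j\le2^{19}d^4\Lambda_j4^j$. Put $x=\Lambda_j/40=j+\lceil\ln d\rceil+4$. Then
$$\ln(7dj^2L_j^4)\le70+17\ln d+8j+4\ln x\le18x+2x=\Lambda_j/2.$$
This proves (4). ∎

### A.6 Proof of Lemma 5

Let $x^j(z)$ be the expected edge counts in the plan of epoch $j$. The expected clicks of $i$ in a complete epoch equal $Y_i(x^j(z))$. By the random ordering, a truncated epoch contributes a fixed fraction of this amount. It suffices to prove that $Y_i(x^j(z))$ is nondecreasing in $z_i$.

Epoch 1 is always a sweep, which is monotone. For $j\ge2$, the coin is independent of the table, the estimates and the past. Lemmas 3 and 4 give, for $e=(r,s)$,
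$$x_e^j(z)=L_j^{-2}\Big(h_{j,j}+\frac{z_r^j+z_s^j}{2}\Big)+(1-L_j^{-2})\big(\bar x_e(z)+\eta_e(z)\big),\qquad|\eta_e(z)|\le L_j^{-3}.$$

Increase $z_i$. If $z_i^j$ is unchanged, so are all earlier roundings, because the grids are nested. Then $x^j$ is unchanged.

Otherwise $z_i^j$ rises by at least $\epsilon_j$. By Lemma 3, the change in $Y_i(x^j)$ is at least
$$\Big(\sum_{e=(r,s)\ni i}S_e\theta_r\Big)\Big(\frac{\epsilon_j}{2L_j^2}-\frac2{L_j^3}\Big).$$
This is nonnegative because $L_j\epsilon_j\ge4$. ∎

### A.7 Proof of Theorem 1

Let $\zeta$ be the true eagerness of user $i$, that is, $v_r$ or $1-c_s$. On either side of the market, the gain per click is $\zeta-\pi_i$. Under a truthful report, either $\pi_i=\zeta$ or $\pi_i\le0$. This proves individual rationality.

Fix $\boldsymbol\theta$ and the other reports. Let $y(t)$ be the expected clicks of $i$ given $\hat z_i=t$, averaged over the resampling of the other users. By Lemma 5, $y$ is nondecreasing. A report with eagerness $z$ has expected utility
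$$U(z)=(1-\mu)\Big[(\zeta-z)y(z)+\int_0^zy(t)\,dt\Big]+\mu\zeta\int_0^1y(t)\,dt.$$
Therefore
$$U(\zeta)-U(z)=(1-\mu)\int_z^\zeta\big(y(t)-y(z)\big)\,dt\ge0.\qquad∎$$

### A.8 Proof of Theorem 2

Call $\Phi(w)-w(M_t)\in[0,2m]$ the *loss* of round $t$. Some report is resampled with probability at most $1/T$, which contributes at most $2m$ to the expected loss. It remains to analyze Protocol 2 on the true inputs. Losses are nonnegative, so we may complete the last epoch, whose index we call $J$.

Epoch 1 loses at most $2mL_1=O(dkm^3\ln(2d))$. Call an epoch $j\ge2$ *typical* if $\mathcal H_j$ holds and its coin shows tails. By (4), it is atypical with probability at most $2L_j^{-2}$. Atypical epochs thus contribute at most $\sum_j4m/L_j\le m$.

A typical epoch follows the reference plan. By Lemma 2, a staying block loses at most $B\gamma_j$. Since $h\gamma_\ell=(B-h)\gamma_j$, a probing block loses at most
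$$15(B-h)\gamma_j+15h\gamma_\ell\le30B\gamma_j.$$
So a typical epoch loses at most
$$30\gamma_jL_j=O(dkm^2\Lambda_j2^j). \tag{13}$$

If $J=1$, both bounds already follow. Otherwise $L_{J-1}\le T$, which gives $4^J\le T$ and $dkm^2\Lambda_J4^J=O(T)$.

*Proof of (6).* Summing (13) gives $O(dkm^2\Lambda_J2^J)=O(m\sqrt{dk\Lambda_JT})$, and $\Lambda_J=O(\ln(2dT))$.

*Proof of (5).* By (13), the typical epochs with $15\gamma_j\ge\Delta_{\min}$ lose in total
$$O\Big(\frac{dkm^2}{\Delta_{\min}}\ln\frac{2d}{\Delta_{\min}}\Big).$$

Consider a typical epoch with $15\gamma_j<\Delta_{\min}$. By Lemma 2, every selected $M$ and $M'$ is optimal. If block $(e,\ell)$ probes, with $e=(r,s)$, then $r\in\mathcal R_0$, because $M'$ avoids $r$. If also $\Delta_e=0$, then $M''\cup\{e\}$ is optimal too.

A block can therefore incur loss only if
$$e\in E_0\quad\text{and}\quad\Delta_{\min}\le\Delta_e\le14\gamma_\ell.$$
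This forces $\ell<j$, so $j$ is a power of two. Such a block loses at most $(\Delta_e+\gamma_j)h_{j,\ell}\le2\Delta_eh_{j,\ell}$. The epoch loses at most
$$\sum_{e\in E_0}\ \sum_{\ell:\,2^\ell\le14/\Delta_e}2^{17}\Delta_e\Lambda_j4^\ell=O\Big(\Lambda_j\sum_{e\in E_0}\frac1{\Delta_e}\Big).$$

Let $j_1=\lceil\ln d\rceil+4$. Over powers of two $j$ with $j_1<j\le J$, the sum of $\Lambda_j$ is at most $160J=O(\ln T)$. This gives the first term of (5).

Over $j\le j_1$, the sum of $\Lambda_j$ is at most $80j_1^2=O(\ln^2(2d))$. Since $\sum_{e\in E_0}1/\Delta_e\le d/\Delta_{\min}$, this part is absorbed by the second term of (5), as are all earlier contributions. Multiplying by $S_{\max}$ completes the proof. ∎

### A.9 Proof of Theorem 3

Apply Lemma 6(a) with $M^\circ$ the optimal assignment. The loss of any matching is then at least the sum of $\Delta_r$ over the requesters $r\in\mathcal R_0$ that it covers. If $n_r$ counts the rounds in which $r$ is assigned, then
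$$\mathbb E[R_T]\ge S_{\max}\sum_{r\in\mathcal R_0}\Delta_r\,\mathbb E[n_r]. \tag{14}$$
Uniqueness gives $\Delta_r>0$ for $r\in\mathcal R_0$. Consistency then gives $\mathbb E[n_r]=o(T^\beta)$ for every $\beta>0$.

Fix $r\in\mathcal R_0$ with $\theta_r^\dagger<1$. Replace $\theta_r$ by $\theta'\in(\theta_r^\dagger,1)$, and write $\mathbb E'$ for expectation in the new instance. Every matching that omits $r$ is now suboptimal, so $\mathbb E'[T-n_r]=o(T^\beta)$.

By the chain rule, the relative entropy between the two laws of the history is $\mathbb E[n_r]\,\mathrm{kl}(\theta_r,\theta')$. This is at least $\mathrm{kl}(\mathbb E V,\mathbb E'V)$ for every $[0,1]$-valued function $V$ of the history [8, Lemma 1]. Take $V=n_r/T$ and use $\mathrm{kl}(p,q)\ge(1-p)\ln\frac1{1-q}-\ln2$. We obtain
$$\mathbb E[n_r]\,\mathrm{kl}(\theta_r,\theta')\ge(1-\beta-o(1))\ln T.$$
Letting $\beta\downarrow0$ and $\theta'\downarrow\theta_r^\dagger$ yields
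$$\liminf_{T\to\infty}\frac{\mathbb E[n_r]}{\ln T}\ge\frac1{\mathrm{kl}(\theta_r,\theta_r^\dagger)}. \tag{15}$$
Substituting into (14) proves the theorem. ∎

### A.10 Proof of Theorem 4

At cost $3/4$, requester 1 has nonnegative weight and requester 2 has nonpositive weight, for every $\boldsymbol\theta$. This proves the first claim.

Fix $\boldsymbol\theta=(1/4,1/8)$, and let $y(c)$ be the supplier's expected clicks when it reports $c$. At cost $0$, the weights are $1/4$ and $1/16$, and $\theta_2^\dagger=1/2$. By (15), the expected number $\bar n$ of rounds given to requester 2 at cost $0$ satisfies
$$\bar n\ge\frac{(1-o(1))\ln T}{\mathrm{kl}(1/8,1/2)}.$$
Also, $y(0)\le(T-\bar n)/4+\bar n/8=T/4-\bar n/8$.

Adding the incentive constraints between costs $0$ and $3/4$ gives $y(3/4)\le y(0)$. At cost $3/4$, a click adds at most $1/4$ to welfare, and the optimal total welfare is $T/16$. Hence
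$$\mathbb E[R_T]\ge\frac T{16}-\frac{y(3/4)}4\ge\frac{\bar n}{32}.\qquad∎$$
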